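\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}

\title{Steep Killing and Default Cascades in McKean--Vlasov Contagion\\ with State- and Law-Dependent Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-population McKean--Vlasov contagion with default at an absorbing boundary, instantaneous loss feedback of arbitrary strength, and a drift that depends on the state and on the surviving population. We prove that there is a unique global physical solution adapted to the common noise, through all default cascades. Volatilities are constant, and either common noise is present or every type has idiosyncratic noise. Initial densities are Lipschitz and decay at least like $1/x$. The drift has two bounded state derivatives, is bounded above on the alive region, and is Lipschitz in smooth capped statistics of the law. This includes mean reversion, which destroys the monotonicity of the loss map. Exponential killing of steepness $n$ converges to the solution in $L^1$ at rate $(\log n)/n$, uniformly over bounded intensity controls, and this rate cannot be improved in general. The finite-particle system converges to the same solution. A two-population example without common noise shows that propagation of chaos can fail when the initial densities are merely bounded.
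\end{abstract}

\noindent\textbf{Keywords.} McKean--Vlasov equations, default cascades, state-dependent killing, mean reversion, common noise, physical solutions, propagation of chaos

\smallskip
\noindent\textbf{MSC codes.} 60H30, 60K35, 35R35, 91G40

\section{Introduction}

In structural models of systemic risk, a bank fails when its capital reaches a boundary, and each failure lowers the capital of the survivors. Under strong feedback the mean-field loss process jumps: a positive fraction of the system defaults in one cascade \cite{HLS}. Replacing the boundary by a killing intensity removes the jumps and gives a model suited to control \cite{HJ,ZW}. Zhang and Wang \cite{ZW} do this for several populations with mean reversion and common noise. They also propose a steep-killing bridge back to boundary default. Their bridge assumes uniform estimates for the killed diffusion, and its proof uses continuity of the limiting losses. It leaves open whether the regularized models describe a well-defined system once a cascade has occurred.

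The missing step is uniqueness. When the drift depends neither on the state nor on the law, a larger loss path causes more defaults, and solutions can be ordered. Mean reversion at rate $\kappa$ removes this property. Cumulative contagion $\Lambda$ then enters the state through $\int_{[0,t]}e^{-\kappa(t-s)}d\Lambda_s$, so an earlier loss can leave a bank better off. Dependence of the drift on the law adds a feedback with no sign. A direct Gronwall argument in the uniform norm also fails, because a small perturbation can move the time of a jump.

We obtain three results under Assumption~\ref{ass} below. The first is a Lipschitz stability estimate for approximate solutions, valid through cascades. It yields global existence and uniqueness of the physical solution for any number of populations and any nonnegative contagion matrix. The second is a steep-killing bridge with rate $(\log n)/n$ and no hypothesis on the limiting losses. The third is convergence of the finite system along the full sequence. We also show that, without common noise, the last result is false for general bounded initial densities.

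The proofs compare the system with a copy of itself from which a short set of times has been deleted. During the deleted times the original system deteriorates. We choose these times so that the deterioration exceeds the effect of the non-monotone drift, which makes the two copies ordered. The copies also have the same law, so an ordering forces them to be close. With common noise, we delete stretches on which that noise falls. Without common noise, we use the defaults caused by diffusion near the boundary.

The closest earlier results concern one population with no drift and no common noise. Delarue, Nadtochiy, and Shkolnikov \cite{DNS} and Mu\~noz \cite{Munoz} prove global uniqueness there, under conditions on the initial density. Blore and Hambly \cite{BH} prove Lipschitz stability under conditions on the shape of the density at blow-up times. They use time shifts of the loss as strict barriers, and our time deletion can be viewed as an adaptive form of that device. For heterogeneous systems with state-independent drift, Feinstein and S\o jmark \cite{FS} prove uniqueness under weak feedback, or up to an explosion time when there is no common noise. They ask whether their cascade condition holds for particle limits and whether solutions satisfying it exist beyond the first jump. We answer both questions for the finite-type model considered here. To our knowledge, global uniqueness through cascades with mean-reverting drift is new even for one population.

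Section~\ref{sec:model} introduces the models. Section~\ref{sec:wp} states stability and well-posedness, and Section~\ref{sec:limits} states the two limit theorems. Section~\ref{sec:proofs} contains the main proofs, and Section~\ref{sec:disc} discusses the remaining restrictions. Appendix~\ref{app:verify} verifies that the two approximations fit the stability theorem. Appendix~\ref{app:example} gives the counterexample.

\paragraph{Related literature.}
Physical solutions were introduced by Delarue, Inglis, Rubenthaler, and Tanr\'e \cite{DIRT}. Hambly, Ledger, and S\o jmark \cite[Section~6]{HLS} treat state-dependent coefficients locally in time. Cuchiero, Rigger, and Svaluto-Ferro \cite{CRS} develop the monotone theory of minimal solutions, and Nadtochiy and Shkolnikov \cite{NS} prove existence on networks. Ledger and S\o jmark establish uniqueness under weak feedback \cite{LS20} and study blow-ups under common noise \cite{LS21}.

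Mean reversion toward the surviving population appears in Hambly and S\o jmark \cite{HS}, with feedback smoothed in time. Limits of regularized models with common noise are studied in \cite{HPRRS} for smoothed feedback and by Hambly and Jettkant \cite{HJ} for killing. For general coefficients these limits are taken along subsequences, and \cite{HJ} identifies the lack of uniqueness as an obstacle to a complete theory.

\section{Model}\label{sec:model}

\subsection{Boundary default and cascades}

There are $K$ types and a contagion matrix $\Gamma\in[0,\infty)^{K\times K}$. The default boundary is placed at $0$. Inequalities between vectors, including strict ones, hold in every component. A scalar added to a vector is added to every component. We write $|\cdot|$ for the $\ell^1$ norm of a vector and for the Lebesgue measure of a set, and put $\gamma=1+\max_k\sum_l\Gamma_{kl}$.

The initial states $X^k_{0-}>0$ and the Brownian motions $W^0,W^1,\dots,W^K$ are independent. Conditional probability and expectation given $W^0$ are denoted by $\PP^0$ and $\E^0$. When $\sigma_0=0$ we set $W^0=0$, so that $W^0$-adapted objects are deterministic.

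A \emph{flow} is a $W^0$-adapted, weakly right-continuous process $\mu_t=(\mu^1_t,\dots,\mu^K_t)$ of sub-probability measures on $\R$ whose \emph{loss} $\ell^k_t=1-\mu^k_t(\R)$ is nondecreasing. We set $\ell_{0-}=0$ and regard $\mu$ as a nonanticipative Borel functional of $W^0$. A flow drives the states
\begin{equation}\label{eq:state}
X^k_t=X^k_{0-}+\int_0^t b_k(X^k_s,\mu_s)\,ds+\sigma_kW^k_t+\sigma_0W^0_t-(\Gamma\ell_t)_k .
\end{equation}
With $\tau_k=\inf\{t\ge0:X^k_t\le0\}$, the surviving laws are
\[
\nu^k_t=\PP^0(X^k_t\in\cdot\,,\ \tau_k>t),\qquad
\nu^k_{t-}=\PP^0(X^k_{t-}\in\cdot\,,\ \tau_k\ge t).
\]
Their tails are $G^k_t(x)=\nu^k_t((x,\infty))$ and $G^k_{t-}(x)=\nu^k_{t-}((x,\infty))$. For a vector $x$ we write $G_t(x)=(G_t^k(x_k))_k$.

\begin{definition}
A flow is a \emph{solution} if $\mu=\nu$. Its loss is then denoted by $L$. A solution is \emph{physical} if, almost surely, for all $t\ge0$,
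\begin{equation}\label{eq:cascade}
\Delta L_t=z^*_t:=\inf\bigl\{z\in[0,\infty)^K:\ z_k>\nu^k_{t-}([0,(\Gamma z)_k])\text{ for all }k\bigr\},
\end{equation}
where the infimum is taken componentwise.
\end{definition}

For $K=1$ this is the rule of \cite{DIRT}. In general it is the cascade condition of \cite{FS}, which applies a shock $\delta$ and then lets $\delta\downarrow0$. Indeed, let $z^\delta$ be the least solution of $z_k=\nu^k_{t-}([0,\delta+(\Gamma z)_k])$. Every element of the set in \eqref{eq:cascade} dominates $z^\delta$ for small $\delta$, and $z^\delta+\delta/\gamma$ belongs to that set.

\subsection{Exponential killing and the finite system}

Following \cite{ZW}, the regularized model kills a type-$k$ bank at rate $\lambda^k_te^{-nX^k_t}$. The prefactor $\lambda^k_t$ contains the regulatory control. We allow any $W^0$-progressive prefactor with values in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. The corresponding flow $\mu^{(n)}$, with loss $L^{(n)}$, is defined by \eqref{eq:state} and
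\begin{equation}\label{eq:soft}
\langle\psi,\mu^{(n),k}_t\rangle=\E^0\Bigl[\psi(X^k_t)\exp\Bigl(-\int_0^t\lambda^k_se^{-nX^k_s}ds\Bigr)\Bigr].
\end{equation}

The finite system has $N_k$ banks of type $k$, driven by independent copies of $(X^k_{0-},W^k)$. They follow \eqref{eq:state} with $\mu$ replaced by the surviving empirical measures $\mu^{N,k}_t=N_k^{-1}\sum_i\one_{\{\tau_{k,i}>t\}}\delta_{X^{k,i}_t}$, whose loss is $L^N$. When a bank reaches $0$, the jump $\Delta L^N_t$ is the least $z\ge0$ satisfying
\begin{equation}\label{eq:finitecascade}
z_k=N_k^{-1}\#\{i:\ \tau_{k,i}\ge t,\ X^{k,i}_{t-}\le(\Gamma z)_k\},\qquad k=1,\dots,K.
\end{equation}

\subsection{Standing assumptions}

Fix a cap $\bar x\ge1$. Let $\mathcal C$ be the set of $\psi\in C^2(\R)$ with $|\psi|,|\psi'|,|\psi''|\le1$ and $\psi'=0$ outside $[-\bar x,\bar x]$. Define the seminorm
\[
\|\mu-\mu'\|=\sum_k\sup_{\psi\in\mathcal C}|\langle\psi,\mu^k-\mu'^k\rangle| .
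\]
It dominates the difference of the losses, and it is continuous under weak convergence.

\begin{assumption}\label{ass}
\begin{itemize}
\item[\textup{(A1)}] The volatilities are nonnegative constants. Either $\sigma_0>0$, or $\sigma_k>0$ for all $k\ge1$.
\item[\textup{(A2)}] Each $b_k(\cdot,\mu)$ is $C^2$, and for some constant $C_b$,
\begin{gather}
|\partial_xb_k|+|\partial_x^2b_k|\le C_b,\qquad b_k(x,\mu)\le C_b\ \text{ for }x\ge0,\label{eq:bbounds}\\
|b_k(x,\mu)-b_k(x,\mu')|\le C_b\|\mu-\mu'\|.\notag
\end{gather}
\item[\textup{(A3)}] Each $X^k_{0-}$ has a density $f_k$ that is Lipschitz on $(0,\infty)$, and $(1+x)f_k(x)$ is bounded.
\end{itemize}
\end{assumption}

We write $F_k$ for the distribution function of $X^k_{0-}$. There is no condition on $f_k(0+)$, so a cascade may occur at time $0$. Condition (A2) covers the mean-reverting drift
\[
b_k(x,\mu)=\beta_k+\kappa_k\bigl(\langle\psi,\mu^k\rangle-x\bigr),\qquad\kappa_k\ge0,
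\]
where $\psi$ is the identity, smoothly capped at an arbitrary level. Lipschitz functions of the losses, of either sign, may be added. Condition (A2) remains true when $\bar x$ is increased, so the results below hold for every larger cap.

\section{Stability and global well-posedness}\label{sec:wp}

All our approximations are handled through one notion.

\begin{definition}\label{def:eps}
Let $0<\eps<1$. A flow $\mu$ is an \emph{$\eps$-solution} on $[0,T]$ if there are a $W^0$-progressive set $\cB\subset[0,T]$ with $\E|\cB|\le\eps^2$, and a $W^0$-measurable event of probability at least $1-\eps$ on which, for all $t\le T$:
\begin{itemize}
\item[(E1)] $\|\mu_t-\nu_t\|\le\eps$ if $t\notin\cB$;
\item[(E2)] $\ell_t\le1-G_t(0)+\eps$;
\item[(E3)] if $z\ge0$ and $\ell_{t-}+z>1-G_{t-}(\Gamma z)+\eps$, then $\Delta\ell_t\le z$.
\end{itemize}
\end{definition}

The set $\cB$ allows for the short time that a regularized model needs to complete a cascade. Any solution with $\Delta L_t\le z_t^*$ for all $t$ is an $\eps$-solution for every $\eps$.

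\begin{theorem}[Stability through cascades]\label{thm:stab}
Under Assumption~\ref{ass}, for each $T$ there is $C_T$ such that any two $\eps$-solutions on $[0,T]$ satisfy
\[
\E\int_0^T\|\mu_t-\mu'_t\|\,dt\le C_T\,\eps .
\]
If $\sigma_0=0$, then also $\ell_t\le\ell'_{t+C_T\eps}+C_T\eps$ for $0\le t<T-C_T\eps$.
\end{theorem}

The constant depends only on $T$ and on the data of the model. No assumption is made on the number, size, or shape of the cascades.

\begin{theorem}[Global well-posedness]\label{thm:wp}
Under Assumption~\ref{ass} there is a physical solution $\nu$ on $[0,\infty)$. It is the only $W^0$-adapted solution with $\Delta L_t\le z^*_t$ for all $t$. If $\nu'$ is a physical solution started from arbitrary laws on $(0,\infty)$ with distribution functions $F_k'$, then
\[
\E\int_0^T\|\nu_t-\nu'_t\|\,dt\le C_T\max_k\|F_k-F_k'\|_\infty .
\]
\end{theorem}

The solution is constructed as the limit of the killed flows, which are Cauchy by Theorem~\ref{thm:stab}. When $\sigma_0>0$, the idiosyncratic volatilities may vanish.

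\section{Steep-killing and mean-field limits}\label{sec:limits}

\begin{theorem}[Steep-killing bridge]\label{thm:steep}
Under Assumption~\ref{ass}, the system \eqref{eq:state}, \eqref{eq:soft} has a unique solution for each $n\ge2$, and
\[
\E\int_0^T\|\mu^{(n)}_t-\nu_t\|\,dt\le C_T\frac{\log n}{n}.
\]
The constant is uniform over prefactors with values in $[\underline\lambda,\overline\lambda]$. The order $(\log n)/n$ is attained already for $K=1$, $b=0$, $\Gamma=0$, and $\sigma_0=0$.
\end{theorem}

\begin{remark}[Intensity controls]
Losses are monotone. Hence $L^{(n)}_T\to L_T$ in probability, uniformly over the controls, at every $T>0$ where $L$ is almost surely continuous. This excludes at most countably many $T$. Bounded interventions on the killing rate, as used in \cite{ZW}, therefore have no effect on the limiting losses.
\end{remark}

\begin{theorem}[Mean-field limit]\label{thm:mf}
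Under Assumption~\ref{ass}, $\E\int_0^T\|\mu^N_t-\nu_t\|\,dt\to0$ for every $T$ as $\min_kN_k\to\infty$.
\end{theorem}

The proof freezes the idiosyncratic randomness and shows that the empirical flow is an $\eps$-solution. Some regularity of the initial densities is needed for this conclusion.

\begin{proposition}[Failure of propagation of chaos for bounded densities]\label{prop:example}
Let $K=2$, $b=0$, $\sigma_0=0$, $\sigma_1>\sigma_2>0$, $\Gamma_{kl}=1$ for all $k,l$, and $N_1=N_2=N$. There are bounded initial densities and constants $c,C>0$ such that, for every $t>0$,
\[
\liminf_{N\to\infty}\PP\bigl(|L^N_t|\le C\sqrt t\bigr)\ge c,\qquad
\liminf_{N\to\infty}\PP\bigl(|L^N_t|\ge\tfrac12\bigr)\ge c .
\]
In particular, for small $t$, no subsequence of $L^N_t$ has a deterministic limit.
\end{proposition}

\section{Proofs of the main analytical results}\label{sec:proofs}

Assumption~\ref{ass} is in force and $T$ is fixed. The letter $C$ denotes constants that depend only on $T$ and on the data.

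\subsection{Paused processes and strict barriers}

We fix a type, drop its index, and condition on $W^0$. An \emph{input} consists of a nondecreasing right-continuous function $\Lambda\ge0$ and a Borel field $\mathsf b(t,x)$ that satisfies \eqref{eq:bbounds}, with $\mathsf b(\cdot,0)$ bounded. A flow gives the input $\Lambda=(\Gamma\ell)_k$, $\mathsf b(t,x)=b_k(x,\mu_t)$. For a Borel set $S\subset[0,T]$, the process \emph{paused on $S$} is
\[
X^S_t=X_{0-}+\int_0^t\one_{S^c}(s)\bigl(\mathsf b(s,X^S_s)\,ds+\sigma\,dW_s\bigr)+\sigma_0W^0_t-\Lambda_t .
\]
Contagion and common noise continue to act during a pause. Let $\nu^S_t$ be the law of $X^S_t$ absorbed on $(-\infty,0]$, and let $G^S_t$ be its tail. Put $h_t=|S\cap[0,t]|$ and $c(t)=t-h_t$.

\begin{lemma}\label{lem:tails}
There is $A\ge1$, independent of the input, of $S$, and of $W^0$, with the following properties for $t\le T$.
\begin{itemize}
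\item[\textup{(i)}] $G^S_t$ is $A$-Lipschitz, and $G^S_t(x)-Ax^2/2$ is concave on $\R$.
\item[\textup{(ii)}] For $a\ge0$, $\ \PP^0(\inf_{s\le t}X^S_s>a,\ X^S_t>x+a)\ge G^S_t(x)-Aa$.
\end{itemize}
\end{lemma}

\begin{proof}
The noise is additive. By \eqref{eq:bbounds}, the map from the initial value to $X^S_t$ is therefore an increasing bijection, with first derivative in $[1/C,C]$ and bounded second derivative. The same holds for its inverse $\chi_t$. Paths are right-continuous and only jump downward, so their infima on $[0,t]$ are attained. With $M_t=\max_{s\le t}\chi_s(0)$ we get
\begin{equation}\label{eq:tail}
G^S_t(x)=1-\E^0F\bigl(M_t\vee\chi_t(x)\bigr).
\end{equation}
The function $F$ is Lipschitz and semiconvex on $\R$, since the only possible jump of $F'$ is upward, at $0$. Both properties survive composition with $\chi_t$, taking the maximum with a constant, and expectation. This proves (i). Raising both levels by $a$ increases the argument of $F$ in \eqref{eq:tail} by at most $Ca$, which proves (ii).
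\end{proof}

Restarting \eqref{eq:tail} at time $s$ shows how tails evolve. On an interval $[s,t]$ with no pause they evolve by an operator of the form $\cT G(x)=\E^0G(M_{s,t}\vee\chi_{s,t}(x))$. On a paused interval they evolve by
\[
\cT^0G(x)=\min\Bigl\{\inf_{v\in[s,t]}G(U_v),\ G(x+U_t)\Bigr\},\qquad U_v=\Lambda_v-\Lambda_s-\sigma_0(W^0_v-W^0_s).
\]
Both operators preserve order and commute with adding constants. In particular they do not increase uniform distances.

\begin{lemma}[Cost of a pause]\label{lem:wait}
There is $D>0$, independent of the input and of $W^0$, such that $S\subset S'$ implies
\[
G^{S'}_t\ge G^S_t-D\,|(S'\setminus S)\cap[0,t]| .
\]
\end{lemma}

\begin{proof}
Let $G$ be a tail with property (i). An unpaused particle that starts from $z$ at time $s$ and survives until $t$ satisfies
\[
X_v\le z-U_v+\sigma(W_v-W_s)+C_b(t-s),\qquad s\le v\le t,
\]
because its drift is at most $C_b$ while it is alive. By (i), for each fixed $v$ and $a$,
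\[
\E G\bigl(a-\sigma(W_v-W_s)-C_b(t-s)\bigr)\le G(a)+D(t-s),\qquad D:=A\bigl(C_b+\max_k\sigma_k^2\bigr)+1.
\]
Taking $a=U_v$, and then $a=x+U_t$ with $v=t$, gives $\cT G\le\cT^0G+D(t-s)$.

Suppose that $S$ and $S'$ are finite unions of intervals. Outside $S'\setminus S$ the two tails evolve by the same operator. On each interval of $S'\setminus S$ the inequality just proved applies to $G^S$. The claim follows by induction over the intervals. For Borel sets, approximate in measure by finite unions of intervals. The paused processes converge uniformly in probability, and their tails converge by Lemma~\ref{lem:tails}(ii).
\end{proof}

Return to all $K$ types. For a flow, put $Y^k=X^k+(\Gamma\ell)_k$, which is continuous. For a nondecreasing right-continuous path $y$ in $[0,\infty)^K$, define
\[
\Psi^k_t[y]=\PP^0\bigl(Y^k_s\le(\Gamma y_s)_k\text{ for some }s\le t\bigr).
\]
The drift in $Y$ is frozen, so $\Psi$ is monotone in $y$. Also $\Psi_t[\ell]=1-G_t(0)$. The next lemma is a first-crossing argument of the kind used in \cite[Proposition~1.2]{BH}.

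\begin{lemma}[Strict barriers]\label{lem:barrier}
Suppose that \textup{(E2)} and \textup{(E3)} hold, and that $y_t>\Psi_t[y]+\eps$ for all $t<t_*\le T$. Then $\ell\le y$ on $[0,t_*)$.
\end{lemma}

\begin{proof}
Suppose that $t=\inf\{s:\ell_s\not\le y_s\}<t_*$, and put $z=y_t-\ell_{t-}\ge0$. Since $\ell\le y$ before $t$, we have $1-G_{t-}(\Gamma z)\le\Psi_t[y]$. By (E3), $\ell_t\le y_t$. Then (E2) gives $\ell_t\le\Psi_t[y]+\eps<y_t$. As $\ell$ is right-continuous and $y$ is nondecreasing, $\ell\le y$ holds beyond $t$. This contradicts the definition of $t$.
\end{proof}

\subsection{Comparison with a time-compressed copy}

In this and the next two subsections, superscripts $i,j\in\{1,2\}$ label two $\eps$-solutions $\mu^1,\mu^2$, and the type index is usually omitted. Let $S\subset[0,T]$ be a $W^0$-progressive set that contains $\cB^1\cup\cB^2$. Put $\theta(v)=\inf\{t:c(t)>v\}$.

A time $t<T$ is \emph{retained} if $t=\theta(v)$ for some $v$; in that case $v=c(t)$. The retained times agree with $[0,T)\setminus S$ up to a null set. Each of them is a limit from the right of times outside $S$. By right continuity, (E1) extends to all retained times.

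By the Dambis--Dubins--Schwarz theorem,
\[
\widetilde W^0_v=\int_0^{\theta(v)}\one_{S^c}\,dW^0
\]
has the same law as $W^0$. A tilde on $\mu^i,\ell^i,\nu^i,G^i,\Psi^i$, or $\cB^i$ means that the same functional is evaluated at $\widetilde W^0$. The \emph{good event} is the event that (E1)--(E3) hold for $\mu^1,\mu^2,\widetilde\mu^1,\widetilde\mu^2$. It has probability at least $1-4\eps$. Define
\[
\Pi_t=-\sigma_0\int_0^t\one_S\,dW^0,\qquad
\cD_t=\sum_{i,j}\|\widetilde\mu^i_{c(t)}-\mu^j_t\| .
\]

Compress the idiosyncratic noises in the same way. Given $W^0$, they remain Brownian motions, and we use them to drive the states $\widetilde X^i$ of $\widetilde\mu^i$. Subtracting the two equations gives
\begin{equation}\label{eq:gap}
\widetilde X^i_{c(t)}+\Gamma\widetilde\ell^i_{c(t)}=X^{j,S}_t+\Gamma\ell^j_t+\Pi_t+I_t,
\end{equation}
where $I_t=\int_0^t\one_{S^c}[b(\widetilde X^i_{c(s)},\widetilde\mu^i_{c(s)})-b(X^{j,S}_s,\mu^j_s)]\,ds$. By (A2) and \eqref{eq:gap}, the integrand is bounded by $C(|I_s|+|\Pi_s|+\cD_s)$. Gronwall's inequality gives a constant $C_1$ such that
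\begin{equation}\label{eq:eta}
|I_t|\le\eta_t:=C_1\int_0^t\one_{S^c}(s)\bigl(|\Pi_s|+\cD_s\bigr)\,ds .
\end{equation}
Finally, define the bounded nonnegative processes
\[
\cH^j_t=\sum_k\Bigl(G^{j,k}_t(0)+\int_0^{\bar x}G^{j,k}_t(x)\,dx\Bigr),\qquad\cH=\cH^1+\cH^2 .
\]

\begin{lemma}[Ordering of the two copies]\label{lem:dom}
Work on the good event. Let $e>4\eps$ be nondecreasing and right-continuous, and let $t_*\le T$. Suppose that for every retained $t<t_*$, both flows, and every type,
\begin{gather}
\eta_t-\Pi_t\le e_t,\label{eq:H1}\\
\PP^0\bigl(X^{j,S}_s\le(\gamma-1)e_s+\eta_s-\Pi_s\text{ for some retained }s\le t\bigr)\le1-G^j_t(0)+\tfrac12e_t .\label{eq:H2}
\end{gather}
Then $y^j_v=\ell^j_{\theta(v)}+e_{\theta(v)}$ satisfies $y^j_v>\widetilde\Psi^i_v[y^j]+\eps$ and $y^j_v\ge\widetilde\ell^i_v$ whenever $\theta(v)<t_*$. Moreover, at retained times $t<t_*$,
\begin{equation}\label{eq:signed}
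\cD_t\le2\bigl(\widetilde\cH_{c(t)}-\cH_t\bigr)+C(e_t+h_t)+C\one_{\widetilde\cB^1\cup\widetilde\cB^2}(c(t)).
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\theta(v)<t_*$. By \eqref{eq:gap} and \eqref{eq:eta}, the event that defines $\widetilde\Psi^i_v[y^j]$ is contained in the event in \eqref{eq:H2}. Using (E1) we get
\[
\widetilde\Psi^i_v[y^j]\le\ell^j_t+\eps+\tfrac12e_t<y^j_v-\eps .
\]
Lemma~\ref{lem:barrier} gives $\widetilde\ell^i\le y^j$.

Insert this in \eqref{eq:gap} and use \eqref{eq:H1}. We obtain $\widetilde X^i_w\ge X^{j,S}_{\theta(w)}-\gamma e_t$ for all $w\le v$. Lemmas~\ref{lem:tails}(ii) and~\ref{lem:wait} now give
\[
\widetilde G^i_v\ge G^{j,S}_t-A\gamma e_t\ge G^j_t-A\gamma e_t-Dh_t .
\]
Hence $|\widetilde G^i_v-G^j_t|\le\widetilde G^i_v-G^j_t+C(e_t+h_t)$ for each type. For $\psi\in\mathcal C$ and a surviving law $\nu$ with tail $G$, we have $\langle\psi,\nu\rangle=\psi(0)G(0)+\int_0^{\bar x}\psi'G\,dx$. Therefore
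\[
\|\widetilde\nu^i_v-\nu^j_t\|\le\widetilde\cH^i_v-\cH^j_t+C(e_t+h_t).
\]
Use (E1) and sum over $i,j$.
\end{proof}

The point of \eqref{eq:signed} is that its leading term has no absolute value. That term nearly cancels after integration, because $\cH$ and $\widetilde\cH$ have the same law. This parallels the classical use of ordering and equality in law to prove pathwise uniqueness for scalar equations \cite[Section~IX.3]{RY}.

For small $\eps$ we will construct $S$ and $e$ so that Lemma~\ref{lem:dom} applies with $t_*=T$ and
\begin{equation}\label{eq:goal}
\E\Bigl[h_T+\int_0^T\one_{S^c}(t)\,(\cD_t+e_t)\,dt\Bigr]\le C\eps .
\end{equation}
This implies the first bound of Theorem~\ref{thm:stab}, since
\[
\E\int_0^T\|\mu^1_t-\mu^2_t\|\,dt=\E\int_0^T\|\widetilde\mu^1_v-\widetilde\mu^2_v\|\,dv\le\E\int_0^T\one_{S^c}\cD_t\,dt+2K\,\E h_T .
\]
For $\eps$ bounded away from zero the theorem is trivial.

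\subsection{Stability with common noise}

\begin{proof}[Proof of Theorem~\ref{thm:stab} for $\sigma_0>0$]
\emph{Step 1: the pauses.} We take $S=S_1\cup\cB^1\cup\cB^2$, with $S_1$ defined below. Write $\Pi=\Pi^1+\zeta$, where $\Pi^1_t=-\sigma_0\int_0^t\one_{S_1}dW^0$. Put
\[
e_t=5\eps+2Dh_t,\qquad Q_t=\gamma e_t+\eta_t+\sup_{s\le t}|\zeta_s|,\qquad q_t=\Pi^1_t-Q_t .
\]
Let $s_0=0$, and define successively
\[
t_m=\inf\{t\ge s_m:q_t=\eps\},\qquad s_{m+1}=\inf\{t\ge t_m:q_t=0\},\qquad S_1=[0,T]\cap\bigcup_m[s_m,t_m).
\]
The recursion is stopped at $T$. It defines stopping times, because $\widetilde\mu^i$ on $[0,c(t)]$ is determined by $W^0$ and $S$ on $[0,t]$. The times cannot accumulate in $[0,T]$: at an accumulation point $q$ would have a left limit, whereas it oscillates between $0$ and $\eps$.

The process $Q$ is continuous and nondecreasing. Outside $S_1$, the process $\Pi^1$ is constant and $0\le q\le\eps$. Thus at retained times
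\[
\gamma e_t+\eta_t\le\Pi_t\le3Q_t .
\]
This gives \eqref{eq:H1}. It also shows that the level in \eqref{eq:H2} is nonpositive. By Lemma~\ref{lem:wait}, the probability in \eqref{eq:H2} is at most $1-G^{j,S}_t(0)\le1-G^j_t(0)+Dh_t$. So Lemma~\ref{lem:dom} applies with $t_*=T$.

\emph{Step 2: three estimates.} For $p\ge1$, consider the finite quantities
\[
\mathsf h=\E\int_0^Te^{-pt}dh_t,\qquad
\mathsf d=\E\int_0^Te^{-pt}\one_{S^c}\cD_t\,dt,\qquad
\mathsf q=Q_0+\E\int_0^Te^{-pt}dQ_t .
\]
The constants in this step do not depend on $p$.

Since $\widetilde\cH\ge0$, $c(t)\le t$, and $\widetilde\cH$ has the law of $\cH$,
\[
\E\int_0^Te^{-pt}\one_{S^c}\widetilde\cH_{c(t)}\,dt\le\E\int_0^Te^{-pv}\widetilde\cH_v\,dv\le\E\int_0^Te^{-pt}\one_{S^c}\cH_t\,dt+C\mathsf h .
\]
Off the good event, \eqref{eq:signed} holds after adding a constant to its right side. Integrating it therefore gives
\begin{equation}\label{eq:d}
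\mathsf d\le C(\mathsf h+\eps).
\end{equation}

Doob's inequality gives $\E\sup_{t\le T}|\zeta_t|\le2\sigma_0(\E|\cB^1\cup\cB^2|)^{1/2}\le C\eps$. Also $\E\int_0^Te^{-pt}Q_t\,dt\le\mathsf q/p$. By \eqref{eq:eta} and the bound $|\Pi|\le3Q$ outside $S$,
\begin{equation}\label{eq:q}
\mathsf q\le C\bigl(\eps+\mathsf h+\mathsf d+\mathsf q/p\bigr).
\end{equation}

On $[s_m,t_m)$ we have $dq=-\sigma_0\,dW^0-2\gamma D\,dt$. The time that this process needs to rise by $a$ has Laplace transform $e^{-\vartheta a}$ at $p$, where $\vartheta>0$ solves $\sigma_0^2\vartheta^2/2-2\gamma D\vartheta=p$. In particular $\vartheta\le C\sqrt p$. Given the past at $s_m$, the $m$th pause thus contributes at most $e^{-ps_m}\vartheta a_m/p$ to $\mathsf h$. Here $a_0=\eps+Q_0$, and $a_m=\eps=Q_{s_m}-Q_{t_{m-1}}$ for $m\ge1$. Summing over the pauses gives
\begin{equation}\label{eq:h}
\mathsf h\le2\eps^2+\frac{C}{\sqrt p}\,(\eps+\mathsf q).
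\end{equation}

For one fixed large $p$, the inequalities \eqref{eq:d}--\eqref{eq:h} imply $\mathsf h+\mathsf d\le C\eps$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Stability without common noise}

Now $\sigma_0=0$, so that $\Pi=0$ and $\widetilde\mu^i=\mu^i$. We need a pause to reduce the number of defaults by a definite amount. The first lemma shows that, up to a small error, any change in the tail caused by pausing appears as a gain in surviving mass.

\begin{lemma}\label{lem:gain}
For one type of an $\eps$-solution and a Borel set $S$, put $d_t=\sup_x|G^S_t(x)-G_t(x)|$. Then
\[
G^S_t(0)-G_t(0)\ge d_t-C(h_t+\eps).
\]
\end{lemma}

\begin{proof}
Fix $t$, and write $h=h_t$ and $\bar h=h+\eps$. It suffices to show that
\begin{equation}\label{eq:interval}
\nu_t(I)\le\nu^S_t(I)+C\bar h\qquad\text{for }I=(0,x]\text{ and for }I=(x,\infty),\quad x\ge0 .
\end{equation}
Indeed, these bounds say that $-C\bar h\le G^S_t(x)-G_t(x)\le G^S_t(0)-G_t(0)+C\bar h$.

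\emph{Time regularity.} For $\psi\in\mathcal C$ the product $b_k\psi'$ is bounded. It\^o's formula gives $\|\nu_{s'}-\nu_s\|\le V_{s'}-V_s$ for $s\le s'$, where $V_s=C(s+|\ell_s|+|1-G_s(0)|)$ is nondecreasing and bounded.

The process $Y=X+\Lambda$ has drift $B(s,y)=b_k(y-\Lambda_s,\mu_s)$. Let $\pi(s)=h+c(s)$. Then $s\le\pi(s)\le s+h$, $\pi(t)=t$, and $\pi$ maps $\one_{S^c}ds$ on $[0,t]$ to Lebesgue measure on $[h,t]$. By (E1),
\begin{equation}\label{eq:shift}
\int_0^t\one_{S^c}\sup_y|B(\pi(s),y)-B(s,y)|\,ds\le C\int_0^t\bigl(V_{(s+h)\wedge t}-V_s\bigr)ds+C\eps\le C\bar h .
\end{equation}

\emph{Moving the pauses to time zero.} Let $\widehat Y_v(z)$, $v\in[h,t]$, be the unpaused solution started from $z$ at time $h$. Realize $Y^S=X^S+\Lambda$, started from $z$ at time $0$, with the noise $W_{\pi(s)}-W_h$. By \eqref{eq:shift} and Gronwall's inequality,
\[
|Y^S_s(z)-\widehat Y_{\pi(s)}(z)|\le C\bar h,\qquad s\le t .
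\]
Let $J$ be the set of $z$ such that $\widehat Y(z)>\Lambda$ on $[h,t]$ and $\widehat Y_t(z)-\Lambda_t\in I$. It is a random interval in $(0,\infty)$, independent of $Y_h$, and $\nu_t(I)\le\PP(Y_h\in J)$.

We have $\partial_z\widehat Y\ge1/C$ and $\Lambda_{\pi(s)}\ge\Lambda_s$. Hence a paused particle survives and ends in $I$ whenever it starts in $J$ at distance more than $C\bar h$ from the endpoints. Thus $\nu^S_t(I)\ge\E\int_Jf-C\bar h$. It remains to prove, for deterministic intervals $J\subset(0,\infty)$, that
\begin{equation}\label{eq:initial}
\PP(Y_h\in J)\le\int_Jf+Ch .
\end{equation}

\emph{The initial step.} Extend $f$ by the constant $f(0+)$ to a Lipschitz function $\bar f$ on $\R$, with primitive $\bar F$. For $z\ge0$, let $\xi(z)$ be the initial value that leads to $Y_h=z$, and put $W^*=\sup_{s\le T}|W_s|$. Linear growth of $B$ gives
\[
|\xi(z)-(z-\sigma W_h)|\le Ch(1+z+W^*).
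\]
It also gives $1+z\le C(1+w^++W^*)$ for every $w$ between $\xi(z)$ and $z-\sigma W_h$. Since $(1+w^+)\bar f(w)$ is bounded, we get $\E|\bar F(\xi(z))-\bar F(z-\sigma W_h)|\le Ch$. Since $\bar f$ is Lipschitz, $|\E\bar F(z-\sigma W_h)-\bar F(z)|\le Ch$. Now \eqref{eq:initial} follows from
\[
\PP(z_1<Y_h\le z_2)\le\E\bigl[\bar F(\xi(z_2))-\bar F(\xi(z_1))\bigr].\qedhere
\]
\end{proof}

\begin{lemma}[Construction of the pauses]\label{lem:pauses}
For every sufficiently small $\alpha>0$ there is $C_\alpha$ with the following property. For $\eps\le1/C_\alpha$ and any two $\eps$-solutions, there are a set $S\supset\cB^1\cup\cB^2$ and a nondecreasing right-continuous step function $e$ such that, for $t<T$,
\begin{equation}\label{eq:small}
\frac{4\eps}{\alpha}\le e_t\le C_\alpha\eps,\qquad h_t\le\alpha e_t,\qquad\int_0^te_s\,ds\le\alpha e_t .
\end{equation}
Moreover, for both flows, every type, and every retained $t$,
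\begin{equation}\label{eq:raised}
\PP\bigl(X^S_s\le\gamma e_s\text{ for some }s\le t\bigr)\le1-G_t(0)+\tfrac12e_t .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: windows.} Put $g_*=1/(24\gamma)$. We choose a small $r\in(0,1]$ and then a small $\delta>0$, both depending only on $\alpha$ and the data. Partition $[0,T)$ into windows $[t_m,t_{m+1})$ by setting $t_0=0$ and
\[
t_{m+1}=T\wedge\inf\Bigl\{t>t_m:\ t-t_m+\sum_j|\ell^j_t-\ell^j_{t_m}|\ge\delta\Bigr\}.
\]
There are at most $1+(T+2K)/\delta$ windows. On window $m$ let
\[
e_t=\eps_m:=(8A\gamma)^m\,4\eps/\alpha .
\]
The first bound in \eqref{eq:small} follows, and so does the third if $2\delta\le\alpha$. We take $\eps$ so small that $\gamma\eps_m\le r/2$ for all $m$.

Fix one flow and one type. Let $O$ be the event that $\sigma|W_s-W_{t_m}|\le r/4$ throughout window $m$. For small $\delta$ the following statements hold:
\begin{itemize}
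\item $A\,\PP(O^c)\le g_*/2$;
\item the derivative of the state with respect to its value at $t_m$ is at least $1/2$ within the window;
\item on $O$, an unpaused particle that lies in $[r,2r]$ at time $t_m$ moves by less than $r/2$ within the window.
\end{itemize}
Let $g$ be the right-continuous density of $\nu_{t_m}$. Call the window \emph{thin} if $g\le g_*$ on $[0,r]$, and \emph{thick} otherwise. By Lemma~\ref{lem:tails}(i), $g(x)+Ax$ is nondecreasing. If $4Ar\le g_*$, a thick window therefore has $g\ge g_*/2$ on $[r,2r]$. Hence
\begin{equation}\label{eq:mass}
\nu_t((0,3r])\ge g_*r/4\qquad\text{throughout a thick window.}
\end{equation}

\emph{Step 2: pauses for one flow and one type.} We build a finite union of intervals $S'$, moving forward in time. Let $d_t=\sup_x|G^{S'}_t(x)-G_t(x)|$. Then $d_0=0$, and $d$ is right-continuous. It is nonincreasing on unpaused intervals, where both tails evolve by $\cT$.

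During a pause $[s,t]$, the function $d$ increases by at most $\sup_x|\cT G_s-\cT^0G_s|$. This is the distance between $G_t$ and the tail of the process paused only on $[s,t]$. Those two processes differ by at most the oscillation of the continuous process $Y$ on $[s,t]$. By Lemma~\ref{lem:tails}(ii), there is $\rho>0$ such that a pause of length at most $\rho$ increases $d$ by at most $A\gamma\eps_0$.

Make no pause in thin windows. In a thick window $m$, start a pause of length $\rho$ at the infimum of the remaining times at which $d<A\gamma\eps_m$. Repeat this after each pause, and cut the last pause at $t_{m+1}$. Then
\begin{equation}\label{eq:feedback}
d\le2A\gamma\eps_m\ \text{ on window }m,\qquad d\ge A\gamma\eps_m\ \text{ on a thick window $m$, outside }S'.
\end{equation}

\emph{Step 3: the pauses are short.} Let $\varphi(x)=1-e^{-x^+/r}$, and let $\mathcal L_s\varphi=\frac12\sigma^2\varphi''+\mathsf b(s,\cdot)\varphi'$ on $(0,\infty)$. If $4C_br\le\sigma^2$, then $-\mathcal L_s\varphi\ge\sigma^2e^{-x/r}/(4r^2)$. By \eqref{eq:mass}, in a thick window
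\[
\langle-\mathcal L_s\varphi,\nu_s\rangle\ge\frac1{Cr}.
\]
Apply It\^o's formula to the paused and unpaused processes up to absorption, and subtract. With $\varrho=\nu^{S'}-\nu$ and $t<t_{m+1}$, we get
\begin{align*}
\int_{S'\cap(t_m,t]}\langle-\mathcal L_s\varphi,\nu_s\rangle\,ds
={}&\langle\varphi,\varrho_t-\varrho_{t_m}\rangle-\int_{(t_m,t]\setminus S'}\langle\mathcal L_s\varphi,\varrho_s\rangle\,ds\\
&+\int_{t_m}^t\langle\varphi',\varrho_s\rangle\,d\Lambda^c_s+\sum_{t_m<s\le t}\langle\varphi-\varphi(\cdot-\Delta\Lambda_s),\varrho_{s-}\rangle,
\end{align*}
where $\Lambda^c$ is the continuous part of $\Lambda$.

For $\psi$ of bounded variation on $(0,\infty)$, we have $|\langle\psi,\varrho_s\rangle|\le(|\psi(0+)|+\mathrm{Var}\,\psi)\,d_s$. For the four test functions on the right, this factor is at most $1$, $C/r^2$, $2/r$, and $2\Delta\Lambda_s/r$, respectively. Also $\Lambda_t-\Lambda_{t_m}\le\gamma\delta$. If $\delta\le r^2$, the right side is therefore at most $C\eps_m$ by \eqref{eq:feedback}. We conclude that
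\[
|S'\cap[t_m,t_{m+1})|\le Cr\eps_m,
\]
with $C$ independent of $r$, $\delta$, and $\alpha$.

Let $S$ be the union of $\cB^1$, $\cB^2$, and the $2K$ sets $S'$. Then $h_t\le2\eps^2+Cre_t$. For small $r$ this gives the second bound in \eqref{eq:small}.

\emph{Step 4: proof of \eqref{eq:raised}.} The left side is nondecreasing and the right side is right-continuous. It therefore suffices to consider $t\notin S$. Let $t$ lie in window $m$.

Suppose the window is thick. Apply in turn Lemma~\ref{lem:tails}(ii), Lemma~\ref{lem:wait} for $S'\subset S$, Lemma~\ref{lem:gain}, and \eqref{eq:feedback}. The probability in \eqref{eq:raised} is at most
\begin{align*}
1-G^S_t(0)+A\gamma\eps_m&\le1-G^{S'}_t(0)+Dh_t+A\gamma\eps_m\\
&\le1-G_t(0)+C(h_t+\eps).
\end{align*}

Suppose the window is thin. The process $X-\gamma e$ has the input $\Lambda+\gamma e$, $\mathsf b(s,x+\gamma e_s)$. Lemma~\ref{lem:wait} for this input lets us replace $X^S$ by $X$ at a cost of $Dh_t$. It remains to bound the probability that $\tau>t$ and $X_s\le\gamma e_s$ for some $s\le t$.

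Times $s<t_m$ contribute at most $A\gamma\eps_{m-1}=\eps_m/8$, by Lemma~\ref{lem:tails}(ii). For $s\ge t_m$ we argue as in the weak-feedback regime \cite{LS20}. Given the noise after $t_m$, the condition $0<\inf_{[t_m,t]}X\le\gamma\eps_m$ confines $X_{t_m}$ to an interval of length at most $2\gamma\eps_m$. On $O$ this interval lies in $(0,r)$. The contribution is thus at most
\[
2\gamma\eps_m\bigl(g_*+A\,\PP(O^c)\bigr)\le\eps_m/8 .
\]

In both cases the excess over $1-G_t(0)$ is at most $e_t/4+C(h_t+\eps)$. By \eqref{eq:small} this is at most $e_t/2$ for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab} for $\sigma_0=0$]
Take $S$ and $e$ from Lemma~\ref{lem:pauses}, and let $t_*=T\wedge\inf\{t:\eta_t>e_t\}$. Then $t_*>0$. Before $t_*$, condition \eqref{eq:H1} holds, and \eqref{eq:H2} follows from \eqref{eq:raised}. Since $\widetilde\cH=\cH\ge0$,
\[
\int_0^t\one_{S^c}\bigl(\cH_{c(s)}-\cH_s\bigr)ds\le\int_0^t\one_S\,\cH_s\,ds\le Ch_t .
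\]
Integrating \eqref{eq:signed} and using \eqref{eq:small}, we get for $t<t_*$
\[
\eta_t\le C\Bigl(h_t+\int_0^te_s\,ds+\eps\Bigr)\le C\alpha e_t .
\]
Here $C$ does not depend on $\alpha$. Fix $\alpha$ with $C\alpha\le1/2$. Since $\eta$ is continuous and $e$ is nondecreasing, $t_*=T$. This proves \eqref{eq:goal}. The second assertion of the theorem follows from $\ell^i_v\le\ell^j_{\theta(v)}+e_{\theta(v)}$ and $\theta(v)\le v+h_T$.
\end{proof}

\subsection{Existence, the cascade rule, and convergence}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
\emph{Uniqueness.} Two solutions with $\Delta L\le z^*$ are $\eps$-solutions for every $\eps$. By Theorem~\ref{thm:stab} they have the same losses and drifts. They therefore have the same states and surviving laws.

\emph{Existence.} Take $\lambda^k\equiv\underline\lambda$. By Lemma~\ref{lem:steep} and Theorem~\ref{thm:stab}, the flows $\mu^{(n)}$ are Cauchy for $\E\int_0^T\|\cdot\|\,dt$, for every $T$. Pass to a subsequence that is almost surely Cauchy for each $\int_0^T\|\cdot\|\,dt$.

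The losses $L^{(n)}$ then converge to an adapted, nondecreasing, right-continuous process $L$ at all its continuity points $t>0$. By Gronwall's inequality, $Y^{(n)}=X^{(n)}+\Gamma L^{(n)}$ converges locally uniformly to a continuous process $Y$. Put $X=Y-\Gamma L$, and let $\nu$ be its surviving law.

At a continuity point $t>0$ we have $X^{(n)}_t\to X_t$. Monotonicity of the losses also gives $\inf_{s\le t}X^{(n)}_s\to\inf_{s\le t}X_s$. The limiting infimum is strictly increasing in the initial value, so its conditional law has no atom. Hence the absorbed laws $\nu^{(n)}_t$ of $X^{(n)}$ converge weakly to $\nu_t$. By (E1), $\E\int_0^T\|\mu^{(n)}_t-\nu_t\|\,dt\to0$ along the subsequence. Passing to the limit in \eqref{eq:state} and using right continuity shows that $\nu$ is a solution with loss $L$.

\emph{Jumps are not too large.} Fix a path of $W^0$ on which the above convergence holds. Let $z$ belong to the set in \eqref{eq:cascade} at time $t$, and put $w=L_{t-}+z$. Then $w>L_{t-}$ and $w>1-G_{t-}(\Gamma z)$.

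Suppose that $L_t\not\le w$. Let $t_n$ be the first time at which some component of the continuous path $L^{(n)}$ reaches the corresponding component of $w$. Then $t_n\to t$, and along a subsequence the component $k$ is fixed.

If $X^{(n),k}$ reaches $0$ by time $t_n$ for infinitely many $n$, then either $\tau_k<t$ or $Y^k_t\le(\Gamma w)_k$. This follows from the convergence of $Y^{(n)}$ and $L^{(n)}$, together with $L^{(n)}\le w$ on $[0,t_n]$. By (E2) and Fatou's lemma,
\[
w_k\le\limsup_n\bigl(1-G^{(n),k}_{t_n}(0)\bigr)\le1-G^k_{t-}((\Gamma z)_k)<w_k,
\]
a contradiction. Hence $\Delta L_t\le z^*_t$ for all $t$.

\emph{Jumps are not too small.} Consider the bounded functional of the common noise
\[
Z=\max_k\,\sup_{t<T}\int_t^T\bigl(L^k_{t-}+z^{*,k}_t-L^k_s\bigr)^+ds .
\]
Apply the construction in the proof of Theorem~\ref{thm:stab} with $\mu^1=\mu^2=\nu$. On the good event, Lemma~\ref{lem:dom} gives a nondecreasing $y\ge\widetilde L$ on $[0,c(T))$ with
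\[
y_v>\widetilde\Psi_v[y]\ge1-\widetilde G_{v-}\bigl(\Gamma(y_v-\widetilde L_{v-})\bigr).
\]
So $y_v-\widetilde L_{v-}$ belongs to the set in \eqref{eq:cascade}, and $\widetilde L_{v-}+\widetilde z^*_v\le y_v$. Consequently
\[
\widetilde Z\le\int_0^{c(T)}|y_v-\widetilde L_v|\,dv+Ch_T\le\int_0^T\one_{S^c}(\cD_t+Ke_t)\,dt+Ch_T .
\]
By \eqref{eq:goal}, $\E Z=\E\widetilde Z\le C\eps$ for all small $\eps$. Thus $Z=0$ almost surely. Right continuity of $L$ gives $\Delta L_t\ge z^*_t$ for all $t<T$, and $T$ is arbitrary.

\emph{Dependence on the initial law.} Let $\delta=\max_k\|F_k-F'_k\|_\infty$. Use $\nu'$ as a flow in \eqref{eq:state}, with the original initial laws. By \eqref{eq:tail} and its analogue at $t-$, the resulting tails differ from those of $\nu'$ by at most $\delta$. Hence $\nu'$ is a $C\delta$-solution when $\delta$ is small, and Theorem~\ref{thm:stab} applies.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:steep} and~\ref{thm:mf}]
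Lemma~\ref{lem:steep} and Theorem~\ref{thm:stab}, applied to $\mu^{(n)}$ and $\nu$, give well-posedness and the upper bound in Theorem~\ref{thm:steep}. Lemma~\ref{lem:sharp} gives the lower bound.

For Theorem~\ref{thm:mf}, condition on the idiosyncratic data and combine Lemma~\ref{lem:particles} with Theorem~\ref{thm:stab}. The upper limit of the error is at most $C_T\eps$ for every $\eps$.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

Under Assumption~\ref{ass}, boundary default defines a single model for all times, and both exponential killing and the finite banking system converge to it. Monotonicity is needed only in the instantaneous feedback $\Gamma$. The drift may destroy the ordering of solutions, since a small time deletion restores it at a cost proportional to the error.

Several restrictions remain. The law enters the drift through capped statistics, so reversion to the uncapped mean is not covered. Volatilities and exposures are constant, and controls act only on the killing rate. Uniqueness is proved among solutions adapted to the common noise, and the particle limit is obtained without a rate. Proposition~\ref{prop:example} shows that, without common noise, the condition on the initial densities cannot be weakened to boundedness.

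\appendix
\section{Verification for the killed and finite systems}\label{app:verify}

\begin{lemma}\label{lem:steep}
The system \eqref{eq:state}, \eqref{eq:soft} has a unique solution. Its loss is continuous and starts from $0$. For large $n$ it is an $\eps$-solution with $\eps=C(\log n)/n$, and \textup{(E1)--(E3)} hold almost surely. The constant depends on the prefactors only through $\underline\lambda$ and $\overline\lambda$.
\end{lemma}

\begin{proof}
\emph{Well-posedness.} Fix $n$ and the path of $W^0$, and let $\mathcal F\mu$ be the right side of \eqref{eq:soft}. The states driven by two flows differ by at most $\gamma|\ell_t-\ell'_t|+C\int_0^t\|\mu_s-\mu'_s\|\,ds$. Their negative parts are bounded by $C(1+\sup_{[0,T]}|W^k|+\sup_{[0,T]}|W^0|)$, which has all exponential moments.

Hence, with $C'$ depending on $n$ and $W^0$, the losses of $\mathcal F\mu$ and $\mathcal F\mu'$ differ by at most $C'\int_0^t\|\mu_s-\mu'_s\|\,ds$. The flows themselves differ by at most this quantity plus $C'|\ell_t-\ell'_t|$. Therefore
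\[
\|(\mathcal F^2\mu)_t-(\mathcal F^2\mu')_t\|\le C'\int_0^t\|\mu_s-\mu'_s\|\,ds .
\]
The losses, drifts, and states of the Picard iterates converge, and they define a unique adapted fixed point. Its loss is continuous by \eqref{eq:soft}, so (E3) is automatic.

\emph{Killing before the boundary.} Fix a type, and realize its killing time $\tau^{(n)}$ with an independent exponential clock. The density of $\nu_s$ is at most $A$. Hence
\begin{equation}\label{eq:early}
\PP^0(\tau^{(n)}\le t<\tau)\le\int_0^t\langle\overline\lambda e^{-nx},\nu_s\rangle\,ds\le\frac{\overline\lambda AT}{n},
\end{equation}
which gives (E2).

\emph{Survival after the boundary.} Let $a=4(\log n)/n$, and let $\tau'$ be the first time at which $X\le-2a$. Given the noises, the event $\{\tau\le t<\tau'\}$ confines the initial value to an interval of length at most $Ca$. So $\PP^0(\tau\le t<\tau')\le Ca$.

To reach $-a$ within time $n^{-3}$ after $\tau'$, the state must cross $[-2a,-a]$ upward. The drift is bounded there, and contagion only pushes downward. The Brownian part must therefore oscillate by at least $a/2$, which has probability at most $Ce^{-n/C}$. Otherwise the accumulated hazard is at least $\underline\lambda e^{na}n^{-3}=\underline\lambda n$. It follows that $p^k_t=\PP^0(\tau'\le t<\tau^{(n)})$ satisfies
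\[
\E\int_0^Tp^k_t\,dt\le n^{-3}+Ce^{-n/C}\le Cn^{-3}.
\]
Let $\cB=\{t\le T:\max_kp^k_t>1/n\}$. Then $\E|\cB|\le Cn^{-2}$. Outside $\cB$, the two survival indicators differ with conditional probability at most $C(\log n)/n$. This gives (E1).
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $K=1$, $b=0$, $\Gamma=0$, and $\sigma_0=0$. Then $\int_0^T(L_t-L^{(n)}_t)\,dt\ge(\log n)/(Cn)$ for large $n$.
\end{lemma}

\begin{proof}
Put $a=(\log n)/n$. After hitting $0$, with probability at least $1/C$, the state stays above $-a$ for a time $a^2$ and ends above $a$. It then stays above $a/2$ for a further time $T$ with probability at least $a/C$. On this event the total hazard up to $T$ is at most $\overline\lambda(T+na^2)\le C$. Hence $\PP(\tau\le t<\tau^{(n)})\ge aL_t/C$. Subtract \eqref{eq:early} and integrate over $t$.
\end{proof}

\begin{lemma}\label{lem:particles}
Fix $\eps\in(0,1)$. Freeze the initial states and idiosyncratic noises of the finite system, so that $\mu^N$ becomes a flow. With probability tending to one as $\min_kN_k\to\infty$, this flow is an $\eps$-solution with $\cB=\emptyset$.
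\end{lemma}

\begin{proof}
\emph{A uniform law of large numbers.} Fix a type and the path of $W^0$. Consider all Borel fields $B(t,y)$ on $[0,T]\times\R$ that are $C$-Lipschitz in $y$ and satisfy $|B(t,0)|\le C$. Give them the topology of pointwise convergence of $\int_0^tB(s,y)\,ds$. Consider also the nonempty compact sets $\mathsf K\subset[0,T]\times[0,\bar x+4\gamma]$, with the Hausdorff metric. Both spaces are compact and metrizable.

Let $\xi^B(s,y)$ be the initial value for which the solution of $dY=B(t,Y)\,dt+\sigma\,dW+\sigma_0\,dW^0$ passes through $(s,y)$. It is jointly continuous in $(B,s,y)$. Indeed, if $B_m\to B$, then $\int_0^tB_m(s,Y_s)\,ds\to\int_0^tB(s,Y_s)\,ds$ uniformly for each continuous path $Y$, by approximation with step functions. Gronwall's inequality then gives continuity.

The initial law has no atoms. At each fixed $(B,\mathsf K)$, the indicator of $\{X_{0-}>\max_{\mathsf K}\xi^B\}$ is therefore almost surely continuous in the parameter. Cover the parameter space by finitely many balls on which the oscillation of this indicator has small expectation. The ordinary law of large numbers then shows that the empirical frequencies of these events converge uniformly in $(B,\mathsf K)$.

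\emph{Application to the finite system.} Let $\Lambda=(\Gamma L^N)_k$ and $B(s,y)=b_k(y-\Lambda_s,\mu^N_s)$. The event $\{\tau>t,\ X_t>x\}$ has the above form, where $\mathsf K$ is the closure of the graph of $\Lambda$ on $[0,t]$ together with the point $(t,\Lambda_t+x)$. The same holds at $t-$.

Hence the empirical tails approach $G_t(x)$ and $G_{t-}(x)$ in probability, uniformly in $t\le T$ and $0\le x\le\bar x+3\gamma$. This gives (E1) and (E2). In (E3) we may replace $z$ by $z\wedge3$, which preserves the hypothesis. That hypothesis then makes $z$ a supersolution of \eqref{eq:finitecascade}, so $z$ dominates the least solution.

Thus (E1)--(E3) hold with probability tending to one. By Markov's inequality, their conditional probability given the frozen data is at least $1-\eps$ with probability tending to one.
\end{proof}

\section{Failure of propagation of chaos for bounded densities}\label{app:example}

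\begin{proof}[Proof of Proposition~\ref{prop:example}]
Both types receive the same contagion $\Lambda^N=|L^N|$. For $q>1$, let $E_1=\bigcup_{j\in\mathbb Z}(q^{j-1/2},q^j]$ and $E_2=(0,\infty)\setminus E_1$. Put $H_k(x)=|E_k\cap(0,x]|$. Then $H_1(x)+H_2(x)=x^+$ and $H_k(qx)=qH_k(x)$.

\emph{A slow barrier.} For $a>0$, let $y_0=0$ and $y_t=q^j$ on $[aq^{2j},aq^{2j+2})$. Then $y_t\le\sqrt{t/a}$. Set
\[
R_t=\sum_{k=1}^2\E H_k\Bigl(\sup_{s\le t}(y_s-\sigma_kW_s)\Bigr).
\]
Near the point $1$ we have $H_1(1+x)=H_1(1)-x^-$ and $H_2(1+x)=H_2(1)+x^+$. Let $\Xi=\sup_{1\le s\le q^2}W_s$. Brownian scaling and dominated convergence give
\[
\lim_{a\downarrow0}\frac{R_{(aq^2)-}-1}{\sqrt a}=\E[\sigma_2\Xi^+-\sigma_1\Xi^-].
\]
As $q\downarrow1$ the right side tends to $(\sigma_2-\sigma_1)/\sqrt{2\pi}<0$. Fix $q$ and $a$ with $R_{(aq^2)-}<1$. The function $R$ is nondecreasing and $R_{q^2t}=qR_t$. So there is $\delta\in(0,1]$ with $(1+\delta)^2R_t\le y_t$ for all $t$. Choose the initial distribution functions
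\[
F_k=\min\{1,(1+\delta)H_k\}.
\]

Consider the times at which the free particles $X^{k,i}_{0-}+\sigma_kW^{k,i}$ first meet or fall below $y$. Daniels' theorem \cite{Daniels} states that the empirical distribution function of an i.i.d.\ sample is everywhere at most $\kappa>1$ times the true one, with probability at least $1-1/\kappa$. Apply it to each type with $\kappa=1+\delta$. With probability at least $(\delta/(1+\delta))^2$, the number of passages by time $t$ is at most $N(1+\delta)^2R_t\le Ny_t$ for all $t$.

On this event $\Lambda^N\le y$. To see this, list the defaults one at a time. If the contagion before a default at time $t$ is at most $y_t$, then that default is one of the counted passages. The contagion after it is therefore still at most $y_t$. This proves the first bound.

\emph{An immediate cascade.} Let $t_N=N^{-2}$, and let $NH^N(x)$ be the number of free particles at or below $x$ at time $t_N$. Then $\Lambda^N_{t_N}\ge H^N(\Lambda^N_{t_N})$. For $0\le x\le1/2$,
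\[
|\E H^N(x)-(1+\delta)x|\le C/N,\qquad\mathrm{Var}\,H^N(x)\le\E H^N(x)/N .
\]
Put $x_j=(1+\delta/2)^jm/N$, where $m$ is a large fixed integer. By Chebyshev's inequality, the event
\[
H^N(x_j)\ge x_{j+1}\quad\text{for all }j\ge0\text{ with }x_j\le1/2
\]
fails with probability at most $\sum_jC/(Nx_j)\le C/m\le1/2$.

The number of type-$1$ free particles at or below $0$ is binomial. Its mean is bounded away from zero, because $H_1(x)\ge x/C$. Hence the event $H^N(0)\ge x_0$ has probability bounded away from zero for large $N$.

Both events are decreasing in the independent particle positions. By Harris' inequality \cite{Harris}, such events are positively correlated, so their intersection has probability bounded away from zero. On it, iterating $\Lambda^N_{t_N}\ge H^N(\Lambda^N_{t_N})$ gives $\Lambda^N_{t_N}\ge1/2$. This proves the second bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} T.~Blore and B.~Hambly. Quantitative stability of physical solutions to the supercooled Stefan problem with blow-ups. arXiv:2612.35416, 2026.

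\bibitem{CRS} C.~Cuchiero, S.~Rigger, and S.~Svaluto-Ferro. Propagation of minimality in the supercooled Stefan problem. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{Daniels} H.~E.~Daniels. The statistical theory of the strength of bundles of threads.~I. \emph{Proc. Roy. Soc. London Ser. A} 183, 1945.

\bibitem{DIRT} F.~Delarue, J.~Inglis, S.~Rubenthaler, and E.~Tanr\'e. Particle systems with a singular mean-field self-excitation. Application to neuronal networks. \emph{Stochastic Process. Appl.} 125, 2015.

\bibitem{DNS} F.~Delarue, S.~Nadtochiy, and M.~Shkolnikov. Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness. \emph{Probab. Math. Phys.} 3, 2022.

\bibitem{FS} Z.~Feinstein and A.~S\o jmark. Contagious McKean--Vlasov systems with heterogeneous impact and exposure. \emph{Finance Stoch.} 27, 2023.

\bibitem{HJ} B.~Hambly and P.~Jettkant. Control of McKean--Vlasov SDEs with contagion through killing at a state-dependent intensity. arXiv:2310.15854, 2023.

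\bibitem{HLS} B.~Hambly, S.~Ledger, and A.~S\o jmark. A McKean--Vlasov equation with positive feedback and blow-ups. \emph{Ann. Appl. Probab.} 29, 2019.

\bibitem{HPRRS} B.~Hambly, A.~Petronilia, C.~Reisinger, S.~Rigger, and A.~S\o jmark. Contagious McKean--Vlasov problems with common noise: from smooth to singular feedback through hitting times. \emph{Electron. J. Probab.} 30, 2025.

\bibitem{HS} B.~Hambly and A.~S\o jmark. An SPDE model for systemic risk with endogenous contagion. \emph{Finance Stoch.} 23, 2019.

\bibitem{Harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.

\bibitem{LS20} S.~Ledger and A.~S\o jmark. Uniqueness for contagious McKean--Vlasov systems in the weak feedback regime. \emph{Bull. Lond. Math. Soc.} 52, 2020.

\bibitem{LS21} S.~Ledger and A.~S\o jmark. At the mercy of the common noise: blow-ups in a conditional McKean--Vlasov problem. \emph{Electron. J. Probab.} 26, 2021.

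\bibitem{Munoz} S.~Mu\~noz. Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem. arXiv:2506.18741, 2025.

\bibitem{NS} S.~Nadtochiy and M.~Shkolnikov. Mean field systems on networks, with singular interaction through hitting times. \emph{Ann. Probab.} 48, 2020.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{ZW} A.~Zhang and Y.~Wang. Controlled McKean--Vlasov contagion with state-dependent killing. arXiv:2605.24833, 2026.

\end{thebibliography}
\end{document}
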